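# Where approximative learning becomes inductive

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner which sees random examples of a function can succeed in two senses. Its hypotheses may approach the target, or they may from some time on be programs for it. Menzel and Stephan [14] determined when a learner of the second, inductive kind can be made approximative as well. They closed with a warning about the opposite direction: there is a class of recursive functions of VC-dimension 1 which is not even behaviourally correctly (BC) learnable [14, Example 5.8]. That class can be approximated with expected error at most $1/m$ after $m$ examples.

We ask how far this example can be improved. How fast can a class be approximated without becoming inductively learnable? The answer lies in the constant in front of $1/m$, and we determine this constant exactly.

As in [14], learners are computable, hypotheses are programs, and a hypothesis errs wherever it is undefined. Consider the limit superior of $m$ times the expected error. In the following statements, a bound on this number is required for every target in the class and every distribution on $\mathbb N$ which gives positive mass to all points.

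- If the number is always less than $\frac1{e+1}=0.2689\ldots$, the class is BC-learnable. There is a class of VC-dimension 1 with a learner for which it is always at most $\frac1{e+1}$, and which is not BC-learnable.
- For learners all of whose hypotheses are total, a number always less than $\frac12$ implies learnability by enumeration. At $\frac12$, even explanatory (Ex) learnability can fail.
- A number always less than $1$ implies that the targets are recursive. At $1$ they need not be.

If quality is measured as in [14], by the number of examples needed for error and failure probability below $\frac1{n+1}$, then the border to BC-learning lies at $n\ln n-(\ln 2+o(1))\,n$ examples. Here the $n$ from which on the bound holds may depend on target and distribution.

The alternative between exponential and $1/m$ learning curves was studied by Schuurmans [17], and lower bounds along a fixed distribution by Antos and Lugosi [2]. Bousquet, Hanneke, Moran, van Handel and Yehudayoff [7, Theorem 4.6] proved the lower bound $\frac1{32m}$ for classes with an infinite Littlestone tree, and [8] determines the leading constant up to a universal factor. These results concern arbitrary learners, and their targets may be limits of the class. They do not decide our question, since every countable class has a possibly non-computable learner with exponential curves on its members.

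On the computable side, next-value prediction characterizes learning by enumeration [4] and BC-learning [16]. Kalociński and Steifer [12] treat the related online model, and Gao, Stephan and Zilles [10] combine non-probabilistic approximation with partial learning. Closest in spirit is Vovk's theorem [19] that, in regular parametric models, a computable estimator is superefficient only at computable parameters. Our third result is a counterpart of it. The first two concern the harder task of finding a program from the data.

We use the notation of [14]. In particular, $\varphi$ is an acceptable numbering and REC is the class of total recursive functions. The letter $e$ always means Euler's number. We write $f\restriction x$ for the string $f(0)\ldots f(x-1)$ and identify sets with their characteristic functions.

Section 2 introduces learning curves, and Section 3 provides the tools for the lower bounds. Sections 4, 5 and 6 treat the three constants, and Section 7 the quality bounds.

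## 2 Learning Curves

A *learner* $L$ is a partial recursive map from finite sequences of pairs to programs or the symbol ?, with a domain closed under prefixes. It *BC-learns* $f$ if on every listing of the graph of $f$ it outputs infinitely many programs, almost all of which compute $f$ [3]. It *Ex-learns* $f$ if, in addition, almost all of them are the same [11]. A class is *learnable by enumeration* if it is contained in an r.e. class of total recursive functions.

Let $h_\sigma$ be the function computed by the last program which $L$ has output while reading $\sigma$. If there is none, or if $L(\sigma)\uparrow$, then $h_\sigma$ is nowhere defined. The map $(\sigma,x)\mapsto h_\sigma(x)$ is partial recursive. We say that $L$ *has total hypotheses* if $h_\sigma$ is total for every $\sigma$ which assigns at most one value to each argument.

A distribution $pr$ on $\mathbb N$ is *fair* if $pr(x)>0$ for all $x$. The distance $D_{pr}(\psi,f)$ is the mass of those $x$ where $\psi(x)$ is undefined or different from $f(x)$.

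**Definition 2.1 (Learning Constant).** Let $\sigma$ consist of $m$ examples $(x,f(x))$ whose arguments are drawn independently according to $pr$. The **learning curve** and the **learning constant** of $L$ are
$$err_L(pr,f,m)=E\,[D_{pr}(h_\sigma,f)],\qquad C_L(pr,f)=\limsup_{m\to\infty}\,m\cdot err_L(pr,f,m).$$
The curve is **exponential** if, for some $\alpha<1$, it is at most $\alpha^m$ for almost all $m$.

Our examples use two elementary facts.

**Fact 2.2 (Unseen Tails).** *Let a set $Z\subseteq\mathbb N$ be listed without repetitions. Draw $m$ arguments, and let $U$ consist of those members of $Z$ which come later in the list than all drawn members. Then $pr(U)\ge\epsilon$ has probability at most $(1-\epsilon)^m$ for $0<\epsilon\le1$, and $E[pr(U)]\le\frac1{m+1}$.*

*Proof.* If $pr(U)\ge\epsilon$, then all draws have missed the last final segment of the list which has mass at least $\epsilon$. Integration over $\epsilon$ gives the second claim. $\square$

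Split a sequence of $m$ examples into the first $2\lfloor\sqrt m/2\rfloor$ ones and the *main part*, whose length we call $m'$. Thus $m'\ge m-\sqrt m$.

**Fact 2.3 (Coins from Examples).** *For every computable real $q\in(0,1)$, a learner can compute from the first part a bit, the **coin**, whose probability $q_m$ of being 1 tends to $q$ for every fair $pr$. The coin is independent of the main part.*

*Proof.* We use von Neumann's method [15]. Group the arguments of the first part into pairs. Each pair of different numbers yields an unbiased bit, according to which of them is larger. If there are $b$ such pairs, the bits form a number $V$ uniformly distributed below $2^b$. The coin is 1 iff $V/2^b$ is less than a rational computed within $1/m$ of $q$. As $pr$ is fair, $b$ tends to infinity in probability. $\square$

**Example 2.4 (Branches).** Code the non-empty strings by natural numbers, and let $g_f$ be the set of non-empty initial segments of $f$. Example 5.8 of [14] is the class of all $g_f$ with $f\in$ REC. Let $L$ conjecture the set of non-empty prefixes of the longest positive example, or the empty set if there is none. Then $L$ has total hypotheses, and Fact 2.2 gives $C_L(pr,g_f)\le1$ for all $pr$ and all total $f$, recursive or not.

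**Remark 2.5 (Why Constants Matter).** A standard argument (compare [5,18]) shows that slightly slower rates hold for all of REC. Let $\gamma$ be recursive, non-decreasing and unbounded. The hypothesis on $m$ examples searches among the programs below $\gamma(m)$ for one which reproduces the examples, and follows the first one found. For $f\in$ REC and large $m$ the search succeeds. A program at distance $p$ from $f$ contributes at most $p(1-p)^m\le1/m$ to the expected error. Hence the learning curve is eventually at most $\gamma(m)/m$.

## 3 Locking and Hiding

Throughout this section $L$ is fixed. For $\sigma$ consisting of $m\ge 1$ examples of $f$ drawn according to $\mu$, put
$$W_f(\mu,m,x,y)=\text{the probability that }h_\sigma(x)\downarrow=y,$$
$$Q_f(\mu,m,x)=1-W_f(\mu,m,x,f(x)),\qquad A_f(\mu,m)=m\sum_x\mu(x)\,Q_f(\mu,m,x).$$
So $A_f(\mu,m)=m\cdot err_L(\mu,f,m)$.

Call $\mu$ *simple* if it has finite support and rational masses. For simple $\mu$, the numbers $W_f$ and $A_f$ depend only on the values of $f$ on the support, so a sufficiently long string may take the place of $f$. From these values, $W_f$ can be effectively approximated from below and $A_f$ from above.

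The distributions on $\mathbb N$ form a complete metric space under $\|\mu-\nu\|=\sum_x|\mu(x)-\nu(x)|$, and the simple ones are dense. For fixed $m$, the function $A_f(\mu,m)$ is continuous in $\mu$, being $m$ times the probability of a fixed event concerning $m+1$ draws.

**Definition 3.1 (Frame).** A **frame** is a triple $(\nu,r,k)$ with $\nu$ simple, $r>0$ rational and $k\ge1$. We identify it with the set of all $(\mu,m)$ such that $\|\mu-\nu\|<r$ and $m\ge k$. It **locks $f$ at $c$** if $A_f(\mu,m)<c$ for all these pairs.

Locking frames play the role of the locking sequences of Blum and Blum [6].

**Proposition 3.2 (Locking).** *If $C_L(pr,f)<b$ for all fair $pr$, then every frame contains a frame which locks $f$ at some rational $c<b$.*

*Proof.* For rational $c'<b$ and $k\ge1$, the set $\{\mu:(\forall m\ge k)[A_f(\mu,m)\le c']\}$ is closed. Together with the closed, nowhere dense sets $\{\mu:\mu(x)=0\}$, these countably many sets cover the space. By Baire's theorem, one set of the first kind has an interior point within the ball of the given frame. Take a sufficiently small ball with simple centre there, a sufficiently large $k$, and a rational $c$ with $c'<c<b$. $\square$

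Inside a frame we can add a few arguments which are so rare that the learner may miss them. Let $\nu$ be simple, $t>0$ rational, $m\ge1$, and $X$ a finite set disjoint from the support of $\nu$. With $\delta_x$ the point mass at $x$, define
$$\nu[X]=\frac{\nu+\frac tm\sum_{x\in X}\delta_x}{1+|X|\,t/m}.$$
The parameters $t,m$ will be clear from the context. The distribution $\nu[X]$ is simple, and $\|\nu[X]-\nu\|\le2|X|t/m$.

**Proposition 3.3 (Hiding).** *For any choice of sets $Y_x\subseteq X$, $x\in X$,*
$$A_f(\nu[X],m)\ \ge\ \frac t{1+|X|\,t/m}\sum_{x\in X}e^{-t|Y_x|}\,Q_f(\nu[X\setminus Y_x],m,x).$$

*Proof.* Let $p=t/m$ and $Y\subseteq X$. One draw from $\nu[X]$ misses $Y$ with probability
$$\frac{1+(|X|-|Y|)p}{1+|X|p}\ \ge\ \frac1{1+|Y|p}\ \ge\ e^{-|Y|p}.$$
Conditional on this, it is distributed according to $\nu[X\setminus Y]$. Hence $Q_f(\nu[X],m,x)\ge e^{-t|Y|}Q_f(\nu[X\setminus Y],m,x)$. Insert this into the definition of $A_f$ and drop the terms with $x\notin X$. $\square$

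Note that $\sum_{i=1}^{\infty}te^{-it}=t/(e^t-1)$. So the finite sums $\sum_{i=1}^Rte^{-it}$ come arbitrarily close to 1 if first $t$ is chosen small and then $R$ large.

**Proposition 3.4 (Witness).** *Let the frame $F$ lock $f$ at $c$, and let $c<b<1$. Then there is $(\mu,m)\in F$ with $\mu$ simple such that*
$$W_f(\mu,m,x,f(x))>1-b\quad\text{for all $x$ outside the support of }\mu.$$

*Proof.* Let $\nu$ be the centre of $F$. Choose $t$, $R$ and then $m$ such that
$$\frac b{1+Rt/m}\sum_{i=1}^Rte^{-it}>c$$
and $(\nu[X],m)\in F$ whenever $|X|\le R$. If the assertion fails, we can successively pick $x_1,\ldots,x_R$ such that $x_j$ lies outside the support of $\nu[\{x_1,\ldots,x_{j-1}\}]$ and
$$Q_f(\nu[\{x_1,\ldots,x_{j-1}\}],m,x_j)\ge b.$$
Apply Proposition 3.3 with $X=\{x_1,\ldots,x_R\}$ and $Y_{x_j}=\{x_j,\ldots,x_R\}$. It gives $A_f(\nu[X],m)>c$, a contradiction. $\square$

## 4 The Constant of Behaviourally Correct Learning

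The constant $\frac1{e+1}$ comes from the following conflict. Suppose a learner has a quick guess, which may be wrong, and a slow program, which is never wrong but may diverge. Beyond its data it trusts the slow program with probability $q$. If that program diverges, the cost is about $q/m$, by Fact 2.2. If instead the guess is wrong on a set of mass $p$, the cost is $(1-q)p(1-p)^m$, which can be about $(1-q)/(em)$. The two costs are equal for $q=\frac1{e+1}$. We first show that no class outside BC admits a smaller constant, and then realize the conflict by an example.

**Theorem 4.1 (Fast Approximation Is BC-Learning).** *For a class $S$ of total functions from $\mathbb N$ to $\mathbb N$, the following are equivalent.*

(1) *$S$ is BC-learnable.*

(2) *Some learner has an exponential learning curve for all $f\in S$ and all fair $pr$.*

(3) *Some learner $L$ satisfies $C_L(pr,f)<\frac1{e+1}$ for all $f\in S$ and all fair $pr$.*

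*Proof.* (1) $\Rightarrow$ (2). Let $M$ BC-learn $S$. Given some examples, let $x$ be the least argument missing from them. Output a program which simulates the current hypothesis of $M$ on $(0,f(0)),\ldots,(x-1,f(x-1))$. For $f\in S$ there is $x_f$ such that this program is correct whenever $x\ge x_f$. So the expected error is at most $\sum_{x<x_f}(1-pr(x))^m$.

(2) $\Rightarrow$ (3) is clear.

(3) $\Rightarrow$ (1). Put $\theta=\frac e{e+1}$, so that
$$\frac\theta e=\frac1{e+1}=1-\theta.$$
Call a frame $F$ *unsound* for $f$ if there are $(\mu,m)\in F$ with $\mu$ simple, an $x$ outside the support of $\mu$, and a $y\ne f(x)$ such that $W_f(\mu,m,x,y)>\theta$. Otherwise call it *sound*. Unsoundness can be verified in finite time from finitely many values of $f$.

(a) Every $f\in S$ has a sound frame. By Proposition 3.2, some $(\nu,r,k)$ locks $f$ at a $c<\theta/e$. Choose $k'\ge k$ with $2/k'\le r/2$ and $\frac{\theta}{e(1+1/k')}>c$. Suppose that $\mu,m,x,y$ show $(\nu,r/2,k')$ to be unsound. Then $Q_f(\mu,m,x)>\theta$. Form $\mu[\{x\}]$ with $t=1$. The pair $(\mu[\{x\}],m)$ lies in the locking frame, but Proposition 3.3 with $Y_x=\{x\}$ yields
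$$A_f(\mu[\{x\}],m)\ge\frac{\theta}{e(1+1/m)}>c.$$
So $(\nu,r/2,k')$ is sound.

(b) Fix an effective list of all frames. On $n$ examples, the BC-learner $M$ proceeds as follows.

1: Search for $n$ steps for proofs of unsoundness which use only the values seen. Let $F$ be the first frame for which none is found.

2: Output the following program. On an argument $x$ already seen, return its value. On any other $x$, search for $y$ and $(\mu,m)\in F$ such that $\mu$ is simple and supported on arguments seen, and $W_f(\mu,m,x,y)>\theta$. Return the first $y$ found.

(c) Let $M$ read a listing of the graph of $f\in S$. From some time on, $F$ is the first sound frame for $f$. From then on the programs of $M$ never return a wrong value.

By Proposition 3.2, $F$ contains a frame which locks $f$ at some $c<1-\theta$. Proposition 3.4 with $b=1-\theta$ gives $(\mu,m)\in F$, with $\mu$ simple, such that $W_f(\mu,m,x,f(x))>\theta$ for all $x$ outside the support of $\mu$. Once this finite support has been seen, the search in step 2 halts for every $x$. Thus almost all programs of $M$ compute $f$. $\square$

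For the examples we divide $\mathbb N$ into *columns*. The number $\langle d,z\rangle=2^d(2z+1)-1$ has *position* $z$ in column $d$. For $B\subseteq\mathbb N$ let $\chi_{d,B}$ be the characteristic function of $\{\langle d,z\rangle:z\in B\}$. A class which contains one such function for each $d$, with $B\neq\emptyset$, has VC-dimension 1, because its members have disjoint supports. Let $M_0,M_1,\ldots$ be a list of all programs, regarded as candidates for learners.

The next class follows the pattern of the non-union theorems [3,6]. Some of its members are almost everywhere 0, and for the others a program can be computed from the column.

**Example 4.2 (The Constant $\frac1{e+1}$ Is Optimal).** *There is a class $S$ of $\{0,1\}$-valued recursive functions which has VC-dimension 1, is not BC-learnable, and has a learner $L$ with $C_L(pr,f)\le\frac1{e+1}$ for all $f\in S$ and all fair $pr$.*

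*Proof.* Let $\pi_d(f\restriction x)$ be the value at $x$ of the current hypothesis of $M_d$ on $(0,f(0)),\ldots,(x-1,f(x-1))$. This is partial recursive, uniformly in $d$. If $M_d$ BC-learns $f$, then $\pi_d(f\restriction x)=f(x)$ for almost all $x$.

(a) *The class.* Fix $d$ and let $B_0=\{0\}$. At stage $s\ge1$, let $u$ be the last earlier active stage, or $u=1$ if there is none. Stage $s$ is *active* if for some $z$ with $u\le z<s$ the computation
$$\pi_d(\chi_{d,B_{s-1}}\restriction\langle d,z\rangle)$$
returns 0 within $s$ steps. In that case take the least such $z$ and put $B_s=B_{s-1}\cup[z,s)$. Otherwise put $B_s=B_{s-1}$. Let $B=\bigcup_sB_s$, $f_d=\chi_{d,B}$ and $S=\{f_0,f_1,\ldots\}$.

Always $B_{s-1}\subseteq[0,u)$, and $B\cap[0,s)=B_s$ if $s$ is active. To *wait at $z$* means to search for an active stage $s>z$ and to return $B_s(z)$. If $B$ is infinite, waiting always halts with the value $B(z)$. So $f_d$ is recursive whether $B$ is finite or infinite.

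If $B$ is infinite, every active stage supplies a new argument where $\pi_d$ predicts 0 and $f_d$ is 1. If $B$ is finite, then at almost all $\langle d,z\rangle$ the value of $f_d$ is 0 and $\pi_d$ does not predict 0. Hence $M_d$ does not BC-learn $f_d$.

(b) *The learner.* On $m$ examples, $L$ computes a coin with $q=\frac1{e+1}$. If the main part contains no value 1, it conjectures the zero function. Otherwise the first example with value 1 determines $d$. Let $w$ be the largest position of column $d$ which occurs in the main part. The hypothesis is 0 outside this column. At $\langle d,z\rangle$ it uses the first applicable rule:

1: If the main part contradicts $\chi_{d,B_m}$, or some stage $s$ with $m<s\le\max\{z,w\}$ is active, wait at $z$.

2: If $z>w$ and the coin is 1, wait at $z$.

3: Return $B_m(z)$.

(c) *The error.* Let the target be $f_d$. The probability that the main part misses $\langle d,0\rangle$ is exponentially small. Apart from this event, $L$ finds the right $d$.

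Let $B$ be finite and $m$ beyond all active stages. Then $B_m=B$ and rule 1 never applies. Errors occur only if the coin is 1, and only at positions beyond $w$. By Fact 2.2, their expected mass is at most $q_m/(m'+1)$.

Let $B$ be infinite. Then only rule 3 can cause errors. Let $s$ be the first active stage after $m$, and let $I=[z_0,s)$ be the interval added at $s$. Below $z_0$ the sets $B_m$ and $B$ agree, and from $s$ on rule 1 applies. So errors are confined to $I$.

If the main part contains a position in $I$, it contradicts $\chi_{d,B_m}$ and rule 1 applies everywhere. The same rule applies everywhere if $w\ge s$. In the remaining case $w<z_0$, so an error in $I$ requires the coin to be 0. With $p$ the mass of $\{\langle d,z\rangle:z\in I\}$, the expected mass of the errors is therefore at most
$$(1-q_m)\,p\,(1-p)^{m'}\le\frac{1-q_m}{e\,m'}.$$

Altogether $C_L(pr,f_d)\le\max\{q,\frac{1-q}e\}=\frac1{e+1}$. $\square$

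## 5 Total Hypotheses and Explanatory Learning

There are BC-learnable classes which are not Ex-learnable [9]. By Theorem 4.1, then, not even exponential curves imply Ex-learnability. This changes if the hypotheses must be total. The learner can then no longer risk divergence, and a different constant appears.

**Theorem 5.1 (Total Hypotheses).** *For a class $S$ of total functions from $\mathbb N$ to $\mathbb N$, the following are equivalent.*

(1) *$S$ is learnable by enumeration.*

(2) *Some learner with total hypotheses has an exponential learning curve for all $f\in S$ and all fair $pr$.*

(3) *Some learner $L$ with total hypotheses satisfies $C_L(pr,f)<\frac12$ for all $f\in S$ and all fair $pr$.*

*Proof.* (1) $\Rightarrow$ (2). Enumerate a class of total recursive functions containing $S$ and all functions which are almost everywhere 0. Conjecture its first member consistent with the data. For each $f\in S$, a fixed finite set of arguments refutes all members before the first occurrence of $f$. The probability of missing one of these arguments is exponentially small.

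(2) $\Rightarrow$ (3) is clear.

(3) $\Rightarrow$ (1). Let $\mu$ be simple, $m\ge1$, and $\tau$ a function on the support of $\mu$. As the hypotheses are total, one can compute for each $x$ the finitely many $y$ with $W_\tau(\mu,m,x,y)>0$, together with their rational weights. Extend $\tau$ to a total function by taking the least $y$ of maximal weight at each remaining $x$. These extensions form an r.e. class of total recursive functions. By Propositions 3.2 and 3.4 with $b=\frac12$, every $f\in S$ is among them. $\square$

In particular, (3) implies that Ex-learning of $S$ can be combined with universal approximation [14, Theorem 4.4]. At the constant $\frac12$ itself, Ex-learning can be impossible. We use Gold's diagonal argument [11].

**Example 5.2 (The Constant $\frac12$ Is Optimal).** *There is a class $S$ of $\{0,1\}$-valued recursive functions which has VC-dimension 1, is not Ex-learnable, and has a learner $L$ with total hypotheses such that $C_L(pr,f)\le\frac12$ for all $f\in S$ and all fair $pr$.*

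*Proof.* Run $M_d$ for $x$ steps on each prefix of $(0,f(0)),\ldots,(x-1,f(x-1))$. Let $N_d(f\restriction x)$ be the program output on the longest prefix which yields one, or 0 if there is none. Then $N_d$ is total. If $M_d$ Ex-learns $f$, then $N_d(f\restriction x)$ converges to a program for $f$.

The function $f_d$ is 0 outside column $d$. This column is divided into *blocks* of positions, on each of which $f_d$ is constant. The first block is $\{0\}$, with value 1. Suppose that a new block begins at $u$. For $b\in\{0,1\}$ let $f^b$ continue the values defined so far with $b$ at all positions from $u$ on. Search for the least $s>u$ such that, for some $b$,
$$N_d(f^b\restriction\langle d,s\rangle)\ne N_d(f^b\restriction\langle d,u\rangle).$$
The right side does not depend on $b$. If $s$ exists, the block is $[u,s)$ and receives the least such $b$. If not, $N_d$ outputs one and the same program infinitely often on both $f^0$ and $f^1$. Then the block is infinite, and $f_d$ is one of $f^0,f^1$ which this program does not compute.

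In either case $f_d$ is recursive, and $N_d$ does not converge to a program for it. So $S=\{f_0,f_1,\ldots\}$ is not Ex-learnable.

The learner determines $d$ and $w$ as in Example 4.2, again conjecturing the zero function if it sees no value 1, and computes a coin with $q=\frac12$. Since $N_d$ is total, it can compute the beginning of the block of $w$ and the values on all earlier blocks. The value on the block of $w$ is given by the example at $w$. So it knows $f_d$ at all positions up to $w$. At later positions its hypothesis returns the coin, and outside column $d$ it returns 0.

These hypotheses are total on all inputs. By Fact 2.2, the expected error is at most $\max\{q_m,1-q_m\}/(m'+1)$ plus an exponentially small term. $\square$

## 6 The Constant of Recursiveness

We return to arbitrary hypotheses. The learner of Example 2.4 has constant at most 1 on uncountably many functions, so that constant does not force a target to be recursive. Anything less does. Above $\frac12$, however, Proposition 3.4 no longer provides a majority for the correct value, and a different argument is needed.

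Parts (b) and (c) below adapt Kummer's lemmas on r.e. trees [13]. The use of Ramsey's theorem to make a learner homogeneous on thresholds follows Alon, Livni, Malliaris and Moran [1].

**Theorem 6.1 (Recursive Targets).** *Let $L$ be a learner and $f:\mathbb N\to\mathbb N$ a total function. If $C_L(pr,f)<1$ for all fair $pr$, then $f$ is recursive.*

*Proof.* (a) *An r.e. set of candidates.* Let the frame $F$ with centre $\nu$ lock $f$ at a rational $c<1$. Apply Proposition 3.4 with any $b\in(c,1)$. Only finitely many sequences can be drawn from the resulting witness. Their hypotheses, together with a finite table, are partial recursive functions $\psi_1,\ldots,\psi_N$ such that for every $x$ some $\psi_i(x)$ equals $f(x)$.

Choose a rational $t>0$, integers $K\le R$, a unit fraction $\eta$ and finally $m$ such that
$$\frac{1-\eta}{1+2Rt/m}\left(\frac{R-K+1}{R+1}\right)^2\sum_{i=1}^Kte^{-it}>c\tag{$*$}$$
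and $(\nu[X],m)\in F$ whenever $|X|\le2R$. Let $a$ exceed all numbers in the support of $\nu$. Let $T$ be the set of all strings $g$ which extend $f\restriction a$ and satisfy the following conditions.

- For every $x<|g|$, some $\psi_i(x)$ equals $g(x)$.
- $A_g(\nu[X],m)<c$ for all $X\subseteq[a,|g|)$ with $|X|\le2R$.

The set $T$ is r.e. and contains $f\restriction x$ for all $x\ge a$.

A *fork of depth 0* is a single string of $T$. A *fork of depth $D+1$* consists of two forks of depth $D$, its *halves*, and an argument $x$, its *root*. All strings in one half must have the same value at $x$, and all strings in the other half a second common value, different from the first. The *arguments of a fork* are its root and the arguments of its halves.

(b) *If the depth of forks is bounded, then $f$ is recursive.* Let the rank of a string $\rho$ be the greatest depth of a fork whose strings all extend $\rho$, or $-1$ if there is none. The ranks of the strings $f\restriction x$ are non-negative and non-increasing. So they equal some $D$ for all $x\ge x_0$.

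The extensions $\rho$ of $f\restriction x_0$ which have rank at least $D$ form an r.e. set. Each of them is an initial segment of $f$. Otherwise forks of depth $D$ above $\rho$ and above $f\restriction|\rho|$ would combine to a fork of depth $D+1$ above $f\restriction x_0$. Enumerating this set therefore computes $f$.

It remains to refute the assumption that there are forks of every depth.

(c) *Deep forks give long ladders.* A *ladder of length $n$* consists of strings $g_1,\ldots,g_n\in T$, arguments $x_1,\ldots,x_n\ge a$, and values $y_j\ne y'_j$ such that
$$g_l(x_j)=\begin{cases}y_j&\text{if }j<l,\\ y'_j&\text{if }j\ge l.\end{cases}$$
The $x_j$ are distinct, since for $j<l$ the strings $g_j,g_l$ differ at $x_j$ and agree at $x_l$.

First let the arguments of a fork of depth at least $D_1+\cdots+D_N$ be coloured with $N$ colours. Then, for some $i$, one can select from its strings and arguments a fork of depth $D_i$ whose arguments all have colour $i$. This is trivial if some $D_i=0$. Otherwise let the root have colour $i$, and apply induction to both halves with $D_i-1$ in place of $D_i$. Either another colour succeeds, or the two resulting forks can be joined at the root.

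Now start with a very deep fork $G_1$. Given $G_j$, let $g_j$ be a longest string in it. It is defined at all arguments of $G_j$. Colour each such argument $x$ by an $i$ with $\psi_i(x)=g_j(x)$, and select a deep fork of a single colour $i_j$. Let $x_j$ be its root, and let $G_{j+1}$ be a half whose common value $y_j$ at $x_j$ differs from $g_j(x_j)$.

Then $g_l(x_j)=y_j$ for $l>j$, and $g_l(x_j)=\psi_{i_l}(x_j)$ for $l\le j$. If $G_1$ is deep enough, this can be done $Nn$ times. Keep $n$ indices with the same colour $i$ and put $y'_j=\psi_i(x_j)$. The result is a ladder of length $n$.

(d) *Long ladders do not exist.* Let $0\le u,v\le R$. Given $u+v+1$ indices of a ladder, let $j$ be the $(u+1)$'st of them, and let $X$ consist of the arguments belonging to the others. Colour this set of indices by a number $P\in\{0,\eta,\ldots,1-\eta\}$ with
$$P\le W_{g_j}(\nu[X],m,x_j,y_j)\le P+\eta.$$
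Apply the finite Ramsey theorem once for each pair $(u,v)$. A sufficiently long ladder then contains one of length $2R+1$ in which the colour is a function $P(u,v)$ of $u$ and $v$ alone. Number its indices $1,\ldots,2R+1$, and put
$$g=g_{R+1},\qquad X_{u,v}=\{x_j:R-u<j\le R+v\}.$$

We apply Proposition 3.3 to $g$ and $X_{u,v}$, hiding the following sets.

- For $j=R+1-i$ with $1\le i\le u$, hide $\{x_j,\ldots,x_R\}$. On the remaining support $g$ agrees with $g_j$. Since $g(x_j)=y_j$, the probability of an error at $x_j$ is at least $1-\eta-P(u-i,v)$.
- For $j=R+i$ with $1\le i\le v$, hide $\{x_{R+1},\ldots,x_j\}$. Again $g$ agrees with $g_j$ on the remaining support. Since $g(x_j)\ne y_j$, the probability of an error at $x_j$ is at least $P(u,v-i)$.

Consequently
$$A_g(\nu[X_{u,v}],m)\ge\frac t{1+2Rt/m}\left(\sum_{i=1}^ue^{-it}\bigl(1-\eta-P(u-i,v)\bigr)+\sum_{i=1}^ve^{-it}P(u,v-i)\right).$$
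Add these inequalities over all $0\le u,v\le R$. All terms are non-negative. For $u',v'\le R-K$ and $i\le K$, the $i$'th term of the first sum for $(u'+i,v')$ and the $i$'th term of the second sum for $(u',v'+i)$ add up to $e^{-it}(1-\eta)$. By $(*)$, the average of the $(R+1)^2$ numbers $A_g(\nu[X_{u,v}],m)$ exceeds $c$. This contradicts $g\in T$. $\square$

## 7 Quality Bounds

Finally we consider the measure of quality used in [14], where one parameter $n$ counts the hypotheses and controls both error and confidence.

**Definition 7.1 (Keeping a Bound).** A learner **keeps the bound $s$ on $S$** if for all $f\in S$, all fair $pr$ and almost all $n$, the following has probability greater than $\frac n{n+1}$: the $n$'th hypothesis is output after at most $s(n)$ examples, and its distance from $f$ is less than $\frac1{n+1}$.

The finitely many exceptional $n$ may depend on $f$ and $pr$. So part (1) below applies all the more to the bounds $s_{pr,n}$, $s_{f,n}$ and $s_n$ of [14], whereas part (2) uses this freedom. By Fact 2.2, about $n\ln n$ examples suffice in Example 2.4. We show that $(\ln2-o(1))\,n$ examples can be saved without implying BC-learnability, and that the constant $\ln 2$ is optimal.

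**Theorem 7.2 (The Critical Quality Bound).** *Let $s_c(n)=\lfloor n\ln n-cn\rfloor$.*

(1) *If $c>\ln2$ and some learner keeps the bound $s_c$ on $S$, then $S$ is BC-learnable.*

(2) *If $c<\ln2$, some learner keeps the bound $s_c$ on the class of Example 4.2.*

*Proof.* In both parts we may move $c$ towards $\ln2$ and assume it rational. Then $s_c$ is recursive.

(1) Let $pr(x)=2^{-3^x}$ for $x\ge1$, and give the remaining mass to 0. For $x\ge1$ put $\epsilon=pr(x)$ and $n=1/\epsilon-1$. Let $E_x$ be the event that the first $s_c(n)$ arguments are all less than $x$. The mass beyond $x$ is at most $2\epsilon^3$. So the probability of $E_x$ is at least
$$(1-\epsilon-2\epsilon^3)^{s_c(n)}=(1+o(1))\,e^c\epsilon,$$
which exceeds $2\epsilon$ for large $x$.

A hypothesis at distance less than $\epsilon$ from $f$ is correct at $x$. For $f\in S$ and large $x$, the learner fails to output such an $n$'th hypothesis in time with probability less than $\epsilon$. Hence, conditional on $E_x$, with probability greater than $\frac12$ the $n$'th hypothesis appears in time and returns $f(x)$ at $x$.

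For each $y$, the corresponding conditional probability of returning $y$ can be approximated from below, given $f\restriction x$. Let $\pi(f\restriction x)$ be the $y$ for which it exceeds $\frac12$. Then $\pi$ is partial recursive, and $\pi(f\restriction x)=f(x)$ for almost all $x$. As in [16], a BC-learner extends the longest initial segment in its data by iterating $\pi$.

(2) Take a strictly increasing recursive sequence $m_n$ which equals $s_c(n)$ for almost all $n$. After $m_n$ examples, output the hypothesis of Example 4.2, now with $q=\frac12$. At all other times output ?. Put $m=m_n$ and $\epsilon=\frac1{n+1}$, and let $n$ be large.

The column $d$ is found except with probability $o(1/n)$. If $B$ is finite, an error of at least $\epsilon$ requires the coin to be 1 and the positions beyond $w$ to have mass at least $\epsilon$. If $B$ is infinite, it requires the coin to be 0, the interval $I$ to have mass at least $\epsilon$, and the main part to miss $I$. Using Fact 2.2 in the first case, the probability of failure is in both cases at most
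$$\left(\tfrac12+o(1)\right)(1-\epsilon)^{m'}+o(1/n)=\left(\frac{e^c}2+o(1)\right)\frac1n,$$
because $m-m'=o(n)$. This is less than $\frac1{n+1}$ for large $n$. $\square$

**Remark 7.3 (Open Questions).** The class of Example 4.2 is the union of two Ex-learnable classes. Which learning constant forces a class to be a union of $k$ BC-learnable classes? We have determined it only for $k=1$. For learners with total hypotheses, we also do not know the exact constant below which BC-learnability follows. By Example 2.4 and Theorem 5.1, it lies between $\frac12$ and 1.
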